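\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}

\title{The modulus of smoothness and ($T$-)asymptotic regularity of the generalized Krasnoselskii-Mann-type iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the generalized Krasnoselskii-Mann-type iteration when the series of errors converges, but not absolutely. If its remainders are bounded by $\eps_n\downarrow0$, then, under mild hypotheses on the parameters, the iteration is ($T$-)asymptotically regular whenever $\sum_{j=1}^n\rho(\eps_n/\sqrt j)\to0$, where $\rho$ is the modulus of smoothness of the space. This condition is also necessary in every $L_p$ and in every space $\ell_2(E)$. Unconditional convergence of the series is enough in $L_p$ exactly when $1<p<\infty$, and we compute uniform rates in this case. It is not enough in the uniformly convex space $\ell_{4/3}\oplus_{4/3}\ell_4$.
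\end{abstract}

\section{Introduction}

Throughout, $X$ is a real normed space of dimension at least $2$, and $T:X\to X$ is nonexpansive and has a fixed point $z$. We consider the \emph{generalized Krasnoselskii-Mann-type iteration}
\begin{equation}\label{KM}
x_0=x,\qquad x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n,
\end{equation}
in which $\alpha_n,\beta_n\ge0$, $\alpha_n+\beta_n\le1$, and the vectors $r_n\in X$ are errors. The iteration is called $T$-asymptotically regular if $\|x_n-Tx_n\|\to0$, and asymptotically regular if $\|x_{n+1}-x_n\|\to0$.

Weak convergence of \eqref{KM} was proved by Kanzow and Shehu \cite{KS} in Hilbert spaces and by Zhang, Guo and Wang \cite{ZGW} in certain uniformly convex spaces. Firmino and Leu\c stean \cite{FL} computed rates for both kinds of regularity in all uniformly convex spaces. These results assume that $\sum r_n$ converges absolutely, and the rates of \cite{FL} depend on a Cauchy modulus of $\sum\|r_n\|$. \emph{Can one work with a Cauchy modulus of $\sum r_n$ itself? Is unconditional convergence enough?} By the Dvoretzky-Rogers theorem \cite{DR}, unconditional convergence is weaker than absolute convergence in every infinite-dimensional Banach space.

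The closest earlier result is due to Bravo, Cominetti and Pavez-Sign\'e \cite{BCP}. Extending the work of Baillon and Bruck \cite{BB} and of Cominetti, Soto and Vaisman \cite{CSV}, they estimate $\|x_n-Tx_n\|$ in any normed space in terms of the norms $\|r_k\|$, assuming that $\alpha_n+\beta_n=1$ and that $(Tx_n)$ is bounded. Bravo and Cominetti \cite{BC} exploit the cancellation in random errors by subtracting an averaged error from $x_n$ and then applying \cite{BCP}. These estimates do not use the geometry of $X$. For constant parameters, and without an a priori bound on the iterates, they handle errors or remainders of size $o(n^{-1/2})$.

In this paper we show that the gain from cancellation is measured by the modulus of \emph{smoothness} of $X$. Theorem~\ref{thm-est} is a residual estimate that holds in every normed space and does not assume that $(x_n)$ is bounded. It leads to a criterion for the admissible decay of the remainders, which is exact in a large class of spaces (Theorem~\ref{thm-crit}). The threshold is $o(1/\sqrt{\log n})$ in Hilbert spaces and $o(n^{1/2-1/p})$ in $L_p$ for $p<2$, while in some uniformly convex spaces nothing is gained over $o(n^{-1/2})$. The second question has a positive answer in $L_p$ for $1<p<\infty$, and a negative one for uniformly convex spaces in general (Theorem~\ref{thm-unc} and Proposition~\ref{prop-unc}).

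\medskip
Notations: $\delta_n=1-\alpha_n-\beta_n$, \ $\tau_n=\sum_{k<n}\beta_k$, \ $a^+=\max\{a,0\}$, \ $L_p=L_p[0,1]$.

\section{The iteration with decomposed errors}\label{sec-it}

In this section we assume that $\alpha_k\ge\gamma>0$ for all $k$. We fix $n\in\N$ and vectors $e_0,\dots,e_{n-1}$, $s_0,\dots,s_n$ with
\begin{equation}\label{dec}
r_k=e_k+s_{k+1}-s_k\qquad(0\le k<n).
\end{equation}
As is usual in stochastic approximation (compare \cite[Section 2.1]{BC}), we subtract the accumulated error from the iterate. Put
\[
\lambda=1-\frac\gamma2,\quad t_k=\frac{\beta_k}\lambda,\quad y_k=x_k-s_k,\quad u_k=y_k+\lambda(Tx_k-x_k),\quad d_k=\frac4\gamma\|s_k\|,\quad f_k=e_k-\delta_kx_k .
\]

\begin{lemma}\label{lem-alg}
For $k<n$ we have $\beta_k\le t_k\le2\beta_k$, $t_k+\delta_k\le1$, $2t_k(1-t_k)\ge\gamma\beta_k$ and
\begin{equation}\label{rec}
y_{k+1}=(1-t_k)y_k+t_ku_k+f_k .
\end{equation}
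\end{lemma}
\begin{proof}
The inequalities follow from $\frac12\le\lambda\le1$ and $t_k+\delta_k\le(1-\gamma)/\lambda\le1-\gamma/2$. For \eqref{rec}, insert \eqref{dec} in $x_{k+1}=x_k+\beta_k(Tx_k-x_k)-\delta_kx_k+r_k$.
\end{proof}

\subsection{Two lemmas on the modulus of smoothness}

The modulus of smoothness of $X$ is
\[
\rho(t)=\sup\left\{\tfrac12\big(\|v+tv'\|+\|v-tv'\|\big)-1:\ \|v\|=\|v'\|=1\right\},\qquad t\ge0,
\]
and $X$ is uniformly smooth if $\rho(t)=o(t)$ as $t\to0$. We use the following standard facts \cite{Lin}, \cite[Section 1.e]{LT}. The function $\rho$ is convex, $\rho(t)/t$ is nondecreasing, and
\begin{equation}\label{rho}
\sqrt{1+t^2}-1\le\rho(t)\le t .
\end{equation}
In $L_p$, $1\le p<\infty$, the function $\rho(t)$ is equivalent to $t^{\min\{p,2\}}$ on $[0,1]$. In $\ell_1$ and $L_\infty$ we have $\rho(t)=t$.

The first lemma is known, up to the value of the constant \cite{Fig,LT}.

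\begin{lemma}\label{lem-growth}
$\rho(Mt)\le5M^2\rho(t)$ for all $M\ge1$ and $t\ge0$.
\end{lemma}
\begin{proof}
If $Mt>\frac12$, then $\rho(Mt)\le Mt\le M^2\min\{t,2t^2\}\le5M^2\rho(t)$ by \eqref{rho}. Suppose that $Mt\le\frac12$ and let $m=\lceil2M\rceil\le3M$. For unit vectors $v,v'$ and $|i|\le m$ put $v_i=v+i\frac{Mt}mv'$. Since $\|v_i\|\ge\frac12$,
\[
\|v_{i+1}\|+\|v_{i-1}\|-2\|v_i\|\le2\|v_i\|\,\rho\Big(\frac t{2\|v_i\|}\Big)\le\rho(t)\qquad(|i|<m).
\]
Multiplying by $m-|i|$ and summing gives $\|v_m\|+\|v_{-m}\|-2\le m^2\rho(t)\le9M^2\rho(t)$.
\end{proof}

The second lemma shows that the $s_k$ affect nonexpansivity only through $\rho$.

\begin{lemma}\label{lem-smooth}
For all $j,k\le n$ and all $D>0$,
\begin{align}
\|u_j-u_k\|&\le\max\{\|y_j-y_k\|,D\}+D\rho(d_j/D)+D\rho(d_k/D),\label{uu}\\
\|u_k-z\|&\le\max\{\|y_k-z\|,D\}+D\rho(d_k/D).\label{uz}
\end{align}
\end{lemma}
\begin{proof}
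Let $v=y_j-y_k$, $s=(s_j-s_k)/(1-\lambda)$ and $\psi(c)=\|v+cs\|$. Then
\[
u_j-u_k=(1-\lambda)(v-\lambda s)+\lambda(Tx_j-Tx_k),\qquad\|Tx_j-Tx_k\|\le\|x_j-x_k\|=\psi(1-\lambda).
\]
On $[-1,1]$ the convex function $\psi$ lies below its chord, so
\[
\|u_j-u_k\|\le(1-\lambda)\psi(-\lambda)+\lambda\psi(1-\lambda)\le\tfrac12\big(\|v+s\|+\|v-s\|\big).
\]
If $\|v\|\ge D$, the last expression is at most $\|v\|+\|v\|\rho(\|s\|/\|v\|)\le\|v\|+D\rho(\|s\|/D)$. It is convex in $v$, so for $\|v\|\le D$ it is at most $D+D\rho(\|s\|/D)$. As $\|s\|\le\max\{d_j,d_k\}$, we obtain \eqref{uu}. For \eqref{uz}, replace $x_j,y_j,u_j$ by $z$ and $s_j$ by $0$.
\end{proof}

\section{Quantitative tools and hypotheses}

A function $\Phi:\N\to\N$ is a \emph{rate of $T$-asymptotic regularity} if $\|x_n-Tx_n\|\le\frac1{k+1}$ whenever $n\ge\Phi(k)$. Rates of asymptotic regularity are defined in the same way from $\|x_{n+1}-x_n\|$. We call $\chi:\N\to\N$ an \emph{unconditional Cauchy modulus} of $\sum r_n$ if $\|\sum_{n\in F}r_n\|\le\frac1{k+1}$ for all $k$ and all finite sets $F$ of integers $n\ge\chi(k)$. In a Banach space such a modulus exists if and only if the series converges unconditionally.

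We need two estimates for a random walk. The first is due to Cominetti, Soto and Vaisman \cite{CSV}.

\begin{lemma}\label{lem-walk}
Let $\xi_i,\eta_i$ $(1\le i\le m)$ be independent $\{0,1\}$-valued random variables with $\E\xi_i=\E\eta_i=t_i$. Let $W=\sum_{i\le m}(\eta_i-\xi_i)$, and let $\mathcal A$ be the event that all partial sums of $W$ are nonnegative. Put $v=\sum_{i\le m}t_i(1-t_i)$ and $H=\max\{1,\sqrt{2v}\}$. Then
\[
\PP(\mathcal A)\le\frac1H,\qquad\E\Big[\frac{1_{\mathcal A}}{1+W}\Big]\le\frac1{H^2},
\]
where the integrand is $0$ outside $\mathcal A$.
\end{lemma}
\begin{proof}
Both quantities are at most $1$, so we may assume that $v>0$. The characteristic function of $W$ is $\phi(\theta)=\prod_i\big(1-2t_i(1-t_i)(1-\cos\theta)\big)$, and $0\le\phi(\theta)\le e^{-2v(1-\cos\theta)}$. The steps are symmetric and lie in $\{-1,0,1\}$. By the reflection principle, for $h\ge1$,
\[
\PP(\mathcal A,\ 1+W=h)=\PP(W=h-1)-\PP(W=h+1)=\frac2\pi\int_0^\pi\phi(\theta)\sin(h\theta)\sin\theta\,d\theta .
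\]
Summing over $h$ and substituting $s=\sin(\theta/2)$, we get
\[
\PP(\mathcal A)=\PP(W\in\{0,1\})=\frac2\pi\int_0^\pi\phi(\theta)\cos^2\frac\theta2\,d\theta\le\frac4\pi\int_0^\infty e^{-4vs^2}ds=\frac1{\sqrt{\pi v}}.
\]
The series $\sum_h\sin(h\theta)/h$ converges boundedly to $(\pi-\theta)/2$ on $(0,\pi)$. Hence the expectation is at most $\int_0^\pi e^{-2v(1-\cos\theta)}\sin\theta\,d\theta\le\frac1{2v}$.
\end{proof}

\subsection{A quantitative lemma on averaged sequences}

The next proof uses the Markov reward process of \cite{CSV,BCP}. The new point is that the reward at a pair of indices decreases with their distance, so we must control this distance as well as the survival of the process.

\begin{lemma}\label{lem-key}
Let $t_k\in[0,1]$, $d_k\ge0$ and $y_k,u_k,f_k,z\in X$ satisfy \eqref{rec} for $k<n$, and \eqref{uu}, \eqref{uz} for $j,k\le n$ and $D>0$. For $-1\le l<n$ put $H_l=\max\{1,(2\sum_{l<i<n}t_i(1-t_i))^{1/2}\}$. Then, for every $\Lambda>0$,
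\[
\|y_n-u_n\|\le2\Lambda+d_n+\frac{2\|y_0-z\|}{H_{-1}}+2\sum_{l=0}^{n-1}\frac{\|f_l\|}{H_l}+27\Lambda\sum_{l=0}^{n-1}t_l\,\rho\Big(\frac{d_l}{\Lambda H_l}\Big).
\]
\end{lemma}
\begin{proof}
For $k<0$ set $y_k=u_k=z$, $d_k=0$ and $t_k=\frac12$. Set $f_{-1}=y_0-z$ and $f_k=0$ for $k<-1$. Now \eqref{rec} and \eqref{uu} hold for negative indices too. For $j\le k\le n$ define
\begin{gather*}
L(j,k)=1+\sum_{j\le i<k}t_i,\qquad\varphi_l(h)=\Lambda h\,\rho\Big(\frac{d_l}{\Lambda h}\Big),\qquad c(j,k)=\varphi_j(L(j,k))+\varphi_k(L(j,k)),\\
F(j,k)=\big(\|y_j-y_k\|-\Lambda L(j,k)\big)^+,\qquad G(j,k)=\big(\|y_j-u_k\|-\Lambda L(j,k)-\Lambda\big)^+.
\end{gather*}
The functions $F,G$ are bounded and $F(j,j)=0$. From \eqref{rec}, and from \eqref{uu} with $D=\Lambda L(j,k)$, we get
\begin{align}
G(j+1,k)&\le(1-t_j)G(j,k)+t_j\big(F(j,k)+c(j,k)\big)+\|f_j\|&&(j<k\le n),\label{G}\\
F(j,k+1)&\le(1-t_k)F(j,k)+t_kG(j,k)+\|f_k\|&&(j\le k<n).\label{F}
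\end{align}

\emph{Step 1: the process.} Let $\xi_i,\eta_i$ $(i<n)$ be independent $\{0,1\}$-valued random variables with mean $t_i$. Consider the Markov chain that starts at the state $[G,n,n]$ and moves as follows.
\begin{itemize}
\item At $[G,j+1,k]$ it collects $\|f_j\|$. If $\xi_j=0$, it moves to $[G,j,k]$. If $\xi_j=1$, it collects $c(j,k)$ and moves to $[F,j,k]$.
\item At $[F,j,k+1]$, $j\le k$, it collects $\|f_k\|$. It moves to $[F,j,k]$ if $\eta_k=0$ and to $[G,j,k]$ if $\eta_k=1$.
\item At $[F,j,j]$ it stops.
\end{itemize}
Let $j_1>j_2>\dots$ be the indices with $\xi_j=1$. Let $k_1=n$, and let $k_2>k_3>\dots$ be the indices with $\eta_k=1$. The chain collects $c(j_i,k_i)$ for $1\le i\le I$, where $I$ is the first $i$ with $k_{i+1}<j_i$, and it stops at $[F,j_I,j_I]$. Put
\[
Z_l=1+\sum_{l\le i<n}(\eta_i-\xi_i)=\#\{i:k_i\ge l\}-\#\{i:j_i\ge l\},\qquad\mathcal A_l=\{Z_i\ge1\text{ for }l<i\le n\}.
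\]
Then $j_I$ is the largest $l$ with $Z_l=0$, and $\mathcal A_l=\{j_I\le l\}$. By Lemma~\ref{lem-walk}, $\PP(\mathcal A_l)\to0$ as $l\to-\infty$, and for $l\ge-1$,
\begin{equation}\label{PE}
\PP(\mathcal A_l)\le1/H_l,\qquad E_l:=\E\big[1_{\mathcal A_l}/Z_{l+1}\big]\le1/H_l^2 .
\end{equation}
So the chain stops almost surely. By \eqref{G}, \eqref{F} and bounded convergence, $G(n,n)$ is at most the expected total reward. Each $\|f_l\|$ is collected at most twice, and only on $\mathcal A_l$. A term $\varphi_n(\cdot)\le d_n$ is collected once. Since $\|y_n-u_n\|\le2\Lambda+G(n,n)$, it remains to estimate the terms $\varphi_l(\cdot)$ for $0\le l<n$.

\emph{Step 2: the distance between the indices.} Let $V(j,k)$ be the event that $c(j,k)$ is collected.

The events $V(l,k)$, $k>l$, partition $\mathcal A_l\cap\{\xi_l=1\}$. On $V(l,k)$ we have $Z_{l+1}=1+\sum_{l<i<k}\eta_i$, and these $\eta_i$ are independent of $V(l,k)$. Jensen's inequality gives $\E[1/Z_{l+1}\mid V(l,k)]\ge1/L(l,k)$. Thus
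\begin{equation}\label{low}
\sum_k\PP(V(l,k))=t_l\PP(\mathcal A_l),\qquad\sum_k\frac{\PP(V(l,k))}{L(l,k)}\le t_lE_l .
\end{equation}

The events $V(j,l)$, $j<l$, partition $\mathcal A_l\cap\{\eta_l=1\}$ up to a null set. On this event, condition on all variables with index at least $l$, and write $h=Z_l\ge Z_{l+1}$. The index $j$ for which $V(j,l)$ occurs is the $h$-th index below $l$ with $\xi_j=1$. If $L(j,l)\le1+h/2$, then the sum of the $\xi_i$ over $\{i<l:L(i,l)\le1+h/2\}$ is at least $h$. This sum has mean and variance at most $h/2$, so by Chebyshev's inequality this happens with probability at most $2/h$. The conditional expectation of $1/L(j,l)$ is therefore at most $4/h$, and
\begin{equation}\label{up}
\sum_j\PP(V(j,l))=t_l\PP(\mathcal A_l),\qquad\sum_j\frac{\PP(V(j,l))}{L(j,l)}\le4t_lE_l .
\end{equation}

\emph{Step 3: summation.} The function $\varphi_l$ is nonincreasing, so Lemma~\ref{lem-growth} yields $\varphi_l(h)\le\varphi_l(H_l)(1+5H_l/h)$ for all $h>0$. By \eqref{PE}, \eqref{low} and \eqref{up}, the terms $\varphi_l(\cdot)$ contribute at most
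\[
t_l\varphi_l(H_l)\big(2\PP(\mathcal A_l)+25H_lE_l\big)\le27\,t_l\frac{\varphi_l(H_l)}{H_l}=27\Lambda t_l\,\rho\Big(\frac{d_l}{\Lambda H_l}\Big).\qedhere
\]
\end{proof}

\subsection{Hypotheses on the parameter sequences}

From now on we assume that, for some $A\ge1$, $\gamma>0$ and $\sigma:\N\to\N$,
\begin{align*}
(H1)&\quad\sum_{n=0}^\infty\delta_n\le A,\quad\text{and}\quad\delta_n\le\frac{A\beta_n}{1+\tau_n}\ \text{ for all }n,\\
(H2)&\quad\alpha_n\ge\gamma\ \text{ for all }n,\\
(H3)&\quad\tau_{\sigma(k)}\ge k\ \text{ for all }k .
\end{align*}
Compared with \cite{FL}, we have added (H2) and the second half of (H1). The latter controls $\delta_nx_n$ when $(x_n)$ is unbounded, and Example~3 below shows that (H2) cannot be dropped. The hypotheses hold for both families of examples in \cite{FL}. They also hold whenever $\alpha_n=1-\beta_n$, $\sup\beta_n<1$ and $\sum\beta_n=\infty$.

When $n$ is fixed we write
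\[
w_k=(1+\tau_n-\tau_k)^{-1/2}\qquad(0\le k\le n).
\]
Thus $w_0\le\dots\le w_n=1$. For every nondecreasing function $g\ge0$ and every $m\le n$,
\begin{equation}\label{int}
\sum_{k=m}^{n-1}\beta_kg(w_k)\le\int_0^{\tau_n-\tau_m}g\big((1+u)^{-1/2}\big)\,du .
\end{equation}

\begin{lemma}\label{lem-delta}
$\sum_{k<n}\delta_kw_k\le6Aw_0$.
\end{lemma}
\begin{proof}
If $\tau_k\le\tau_n/2$, then $w_k\le2w_0$, so these indices contribute at most $2Aw_0$. For the other indices $\delta_k\le2Aw_0^2\beta_k$, and $\sum_{k<n}\beta_kw_k\le2/w_0$ by \eqref{int}.
\end{proof}

\section{Main results}

Let $b\ge\max\{\|x-z\|,\|z\|\}$ and $C=1400A^2\gamma^{-3/2}$.

\begin{theorem}\label{thm-est}
Let $n\in\N$, let the errors be decomposed as in \eqref{dec}, and let $\Lambda>0$ satisfy
\begin{equation}\label{Lambda}
\sum_{k<n}\beta_k\,\rho\Big(\frac{w_k\|s_k\|}\Lambda\Big)\le1 .
\end{equation}
Then $\|x_n-Tx_n\|\le CS$ and $\|x_{n+1}-x_n\|\le CS+\|r_n\|$, where
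\[
S=\frac{b+\|s_0\|}{\sqrt{1+\tau_n}}+\sum_{k<n}w_k\|e_k\|+\|s_n\|+\Lambda .
\]
\end{theorem}

For $s_k=0$ and $\Lambda\to0$ this is an estimate of the same form as that of \cite{BCP}. If $\rho(t)\le(Kt)^p$, then \eqref{Lambda} holds for every positive
\begin{equation}\label{Lambda-p}
\Lambda\ge K\Big(\sum_{k<n}\beta_kw_k^p\|s_k\|^p\Big)^{1/p}.
\end{equation}

Given the parameters, we say that $X$ \emph{tolerates} $(r_n)$ if \eqref{KM} is $T$-asymptotically regular for every nonexpansive $T:X\to X$ with a fixed point and every $x\in X$.

\begin{theorem}\label{thm-crit}
Let $(\eps_n)$ be a nonincreasing sequence of positive numbers tending to $0$. Consider the following statements.
\begin{enumerate}
\item[(a)] $\displaystyle\Theta_n:=\sum_{1\le j\le\tau_n}\rho\big(\eps_n/\sqrt j\big)\to0$.
\item[(b)] $X$ tolerates every $(r_n)$ such that $\sum r_n$ converges and $\big\|\sum_{k\ge n}r_k\big\|\le\eps_n$ for all $n$.
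\end{enumerate}
In every normed space (a) implies (b). Under (a) the iteration is also asymptotically regular, and both rates depend only on $\rho$, $b$, $(\eps_n)$ and the parameter sequences.

Conversely, suppose that $\inf\beta_n>0$. Then (b) implies (a) if $X=\ell_r(E)$ with $1\le r\le2$ and $E$ any nonzero Banach space, and also if $X=L_p$ with $1\le p\le\infty$.
\end{theorem}

If $\inf\beta_n>0$, one may equivalently sum over $j\le n$ in (a), since the terms decrease with $j$. Inserting the moduli of the spaces $L_p$ gives the following thresholds.

\begin{corollary}
Let $\inf\beta_n>0$ and $X=L_p$. Then (b) holds if and only if
\[
\eps_n=\begin{cases}o(n^{1/2-1/p})&\text{if }1\le p<2,\\ o(1/\sqrt{\log n})&\text{if }2\le p<\infty,\\ o(n^{-1/2})&\text{if }p=\infty.\end{cases}
\]
The case $p=2$ applies to every infinite-dimensional Hilbert space.
\end{corollary}

The iteration also detects uniform smoothness.

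\begin{corollary}
Let $\inf\beta_n>0$ and $X=\ell_2(E)$. Then $X$ is uniformly smooth if and only if (b) holds for $\eps_n=(n+1)^{-1/2}$. If $X$ is not uniformly smooth, then (b) is equivalent to $\eps_n=o(n^{-1/2})$.
\end{corollary}
\begin{proof}
By convexity $\Theta_n\le2\sqrt n\,\rho(\eps_n)$. If $X$ is not uniformly smooth, then $ct\le\rho(t)\le t$ for some $c>0$, so $\Theta_n$ is of order $\eps_n\sqrt n$.
\end{proof}

The second case includes uniformly convex spaces, namely $\ell_2(E)$ for a plane $E$ whose norm is strictly convex but not smooth \cite{Day}.

We turn to unconditional convergence, where no decay of the remainders is prescribed. If $X$ has cotype $q$, then there is $Q>0$ such that
\begin{equation}\label{cotype}
\Big(\sum_i\|v_i\|^q\Big)^{1/q}\le Q\max_F\Big\|\sum_{i\in F}v_i\Big\|\quad\text{for all finite families }(v_i)\text{ in }X,
\end{equation}
where $F$ runs over the subsets of the index set. The space $L_p$, $p<\infty$, has cotype $\max\{p,2\}$ \cite{LT}.

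\begin{theorem}\label{thm-unc}
Let $1<p\le2\le q<\infty$ with $q(2-p)<2$. Suppose that $X$ satisfies \eqref{cotype} and that $\rho(t)\le(Kt)^p$ for all $t$. Let $\chi$ be an unconditional Cauchy modulus of $\sum r_n$, and let $M\ge\sup_n\|r_n\|$. Define
\begin{gather*}
B_0=K\Big(\frac{2(q-1)}{2-q(2-p)}\Big)^{1/p},\qquad B=\lceil2CQ(2+B_0)\rceil,\qquad m_k=\chi(B(k+1)),\\
\Phi(k)=\sigma\Big(m_k+\big\lceil2C(b+Mm_k)(k+1)\big\rceil^2\Big),\qquad\Psi(k)=\Phi(2k+1).
\end{gather*}
Then $\Phi$ is a rate of $T$-asymptotic regularity and $\Psi$ is a rate of asymptotic regularity of $(x_n)$.
\end{theorem}

Some relation between $p$ and $q$ is needed.

\begin{proposition}\label{prop-unc}
Let $\inf\beta_n>0$ and $1\le p<2\le q<\infty$ with $q(2-p)\ge2p$. Each of the spaces $\ell_p\oplus_p\ell_q$, $\ell_1$, $L_1$, $L_\infty$ fails to tolerate some $(r_n)$ for which $\sum r_n$ converges unconditionally.
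\end{proposition}

\begin{corollary}
Let $\inf\beta_n>0$. The space $L_p$ tolerates all unconditionally summable errors if and only if $1<p<\infty$. The uniformly convex and uniformly smooth space $\ell_{4/3}\oplus_{4/3}\ell_4$ does not tolerate all such errors.
\end{corollary}

We do not know whether unconditional convergence is enough in the remaining range $2\le q(2-p)<2p$. The three theorems and Proposition~\ref{prop-unc} are proved in Section~\ref{sec-proofs}.

\section{Examples}

In the first two examples $\beta_n=\beta\in(0,1)$, $\alpha_n=1-\beta$ and $\rho(t)\le(Kt)^p$ with $1<p\le2$. Note that $w_k\le(\beta(n-k+1))^{-1/2}$.

\subsection{Example 1}

Let $r_n=(-1)^n(n+1)^{-a}r^*$, where $r^*\in X$ and $a>1/p$. Take $e_k=0$ and $s_k=-\sum_{i\ge k}r_i$, so that $\|s_k\|\le\|r^*\|(k+1)^{-a}$. Splitting the sum at $k=n/2$ gives
\[
\sum_{k<n}(k+1)^{-ap}(n-k+1)^{-p/2}\le2\Big(\frac2{n+2}\Big)^{p/2}\sum_{j=1}^\infty j^{-ap}.
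\]
By Theorem~\ref{thm-est} and \eqref{Lambda-p}, both $\|x_n-Tx_n\|$ and $\|x_{n+1}-x_n\|$ are $O(n^{-1/2})$. So the rates are quadratic, although the errors are not absolutely summable for $a\le1$ and $r^*\neq0$. In Hilbert spaces this holds for all $a>1/2$. For $a<1$ the estimate of \cite{BCP} gives $O(n^{1/2-a})$, provided the iterates are known to be bounded.

\subsection{Example 2}

Suppose that every iterate is rounded by a map $R:X\to X$ with $\|Rv-v\|\le\eps$, and that the rounding error is carried over to the next step, as in error feedback \cite{KRSJ}:
\[
s_0=0,\qquad v_n=(1-\beta)x_n+\beta Tx_n-s_n,\qquad x_{n+1}=Rv_n,\qquad s_{n+1}=x_{n+1}-v_n .
\]
This is \eqref{KM} with $r_n=s_{n+1}-s_n$ and $\|s_n\|\le\eps$. For $n\ge2$, Theorem~\ref{thm-est} gives
\[
\|x_n-Tx_n\|=O\big(bn^{-1/2}+\eps\sqrt{\log n}\big)\ \text{ if }p=2,\qquad
\|x_n-Tx_n\|=O\big(bn^{-1/2}+\eps n^{1/p-1/2}\big)\ \text{ if }p<2 .
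\]
Using only the norms $\|r_n\|$ would give $\eps\sqrt n$ as the second term.

\subsection{Example 3}

Let $T=-\mathrm{Id}$, $x\ne0$, $\alpha_n=\frac1{n+2}$, $\beta_n=1-\alpha_n$ and $r_n=2(-1)^{n+1}\alpha_nx$. The parameters satisfy (H1), (H3) and $\sum\alpha_n\beta_n=\infty$, and the remainders of $\sum r_n$ are $O(1/n)$. Nevertheless $x_n=(-1)^nx$ and $\|x_n-Tx_n\|=2\|x\|$ for all $n$. Hence (H2) cannot be omitted from Theorem~\ref{thm-crit}.

\section{Proofs of the main results}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{thm-est}}

We use the notation of Section~\ref{sec-it}. By \eqref{rho} we have $t\le1+\rho(t)$. Hence (H1) and \eqref{Lambda} give
\begin{equation}\label{ds}
\sum_{k<n}\delta_kw_k\|s_k\|\le\Lambda\sum_{k<n}\delta_k\Big(1+\rho\Big(\frac{w_k\|s_k\|}\Lambda\Big)\Big)\le2A\Lambda .
\end{equation}

We first bound the growth of the iterates. Let $D=4\Lambda/(\gamma w_0)$ and $M_k=\max\{\|y_k-z\|,D,b\}$. By \eqref{rec},
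\[
y_{k+1}-z=(1-t_k-\delta_k)(y_k-z)+t_k(u_k-z)-\delta_kz+e_k-\delta_ks_k .
\]
Since $d_k/D\le w_k\|s_k\|/\Lambda$, Lemma~\ref{lem-alg} and \eqref{uz} yield
\[
M_{k+1}\le M_k+2D\beta_k\,\rho(w_k\|s_k\|/\Lambda)+\|e_k\|+\delta_k\|s_k\| .
\]
We sum these inequalities and use $M_0\le b+\|s_0\|+D$, $\|y_l\|\le M_l+b$, $w_0\le w_k$ and \eqref{ds}. For $l\le n$ this gives
\begin{equation}\label{ybound}
w_0\|y_l\|\le w_0(2b+\|s_0\|)+\frac{12\Lambda}\gamma+\sum_{k<n}w_k\|e_k\|+2A\Lambda\le\frac{14A}\gamma S .
\end{equation}
As $x_k=y_k+s_k$, it follows from Lemma~\ref{lem-delta} and \eqref{ds} that $\sum_{k<n}w_k\delta_k\|x_k\|\le86A^2S/\gamma$.

Let $\kappa=\sqrt{3/\gamma}$. By Lemma~\ref{lem-alg}, $H_l^2\ge\max\{1,\gamma(\tau_n-\tau_{l+1})\}$. Therefore $1/H_l\le\kappa w_l$ for $l\ge0$, and $1/H_{-1}\le\kappa w_0$. Apply Lemma~\ref{lem-key} with $\Lambda'=4\kappa\Lambda/\gamma$ in place of $\Lambda$. Since $d_l/(\Lambda'H_l)\le w_l\|s_l\|/\Lambda$ and $t_l\le2\beta_l$, we obtain
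\[
\|y_n-u_n\|\le56\Lambda'+\frac4\gamma\|s_n\|+2\kappa\Big(w_0(b+\|s_0\|)+\sum_{k<n}w_k\|e_k\|+\frac{86A^2}\gamma S\Big)\le\frac{396\kappa A^2}\gamma S .
\]
Thus $\|x_n-Tx_n\|\le2\|y_n-u_n\|\le1372A^2\gamma^{-3/2}S$. Finally,
\[
\|x_{n+1}-x_n\|\le\|x_n-Tx_n\|+\delta_n\|x_n\|+\|r_n\|,
\]
and $\delta_n\|x_n\|\le Aw_0(\|y_n\|+\|s_n\|)\le15A^2S/\gamma$ by (H1) and \eqref{ybound}. \qed

\subsection{Proof of (a)$\Rightarrow$(b) in Theorem~\ref{thm-crit}}

Put $c_k=\Theta_k+2\eps_k$, so that $c_k\to0$. By the monotonicity of $\rho$ and \eqref{rho},
\[
\int_0^{\tau_k}\rho\Big(\frac{\eps_k}{\sqrt{1+u}}\Big)du\le c_k,\qquad(1+\tau_k)\,\rho\Big(\frac{\eps_k}{\sqrt{1+\tau_k}}\Big)\le c_k .
\]
Given $n$, let $m$ be the least index with $\tau_m\ge\tau_n/2$, and let $P_n=\sum_{k<n}\beta_k\rho(w_k\eps_k)$. By \eqref{int}, the terms with $k\ge m$ sum to at most $c_m$. For $k<m$ we have $w_k\le(1+\tau_n/2)^{-1/2}\le(1+\tau_k)^{-1/2}$. Since $\rho(t)/t$ is nondecreasing,
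\[
P_n\le c_m+\frac1{\sqrt{1+\tau_n/2}}\sum_{k<m}\frac{\beta_kc_k}{\sqrt{1+\tau_k}} .
\]
Now $\sum_{k<n}\beta_k(1+\tau_k)^{-1/2}\le3\sqrt{1+\tau_n}$, $c_k\to0$, and $m,\tau_n\to\infty$. Hence $P_n\to0$.

Take $e_k=0$ and $s_k=-\sum_{i\ge k}r_i$. For large $n$ the number $\Lambda=\sqrt{5P_n}$ lies in $(0,1]$, so it satisfies \eqref{Lambda} by Lemma~\ref{lem-growth}. Theorem~\ref{thm-est} applies with
\[
S\le\frac{b+\eps_0}{\sqrt{1+\tau_n}}+\eps_n+\sqrt{5P_n},\qquad\|r_n\|\le2\eps_n .
\]
Both bounds tend to $0$ and depend only on the stated data. \qed

\subsection{Proof of Theorem~\ref{thm-unc}}

Fix $k$ and $n\ge\Phi(k)$. Put $m=m_k$ and $V=Q/(B(k+1))$, and note that $n\ge\tau_n\ge m\ge\tau_m$. Set $e_i=r_i$ for $i<m$ and $s_i=0$ for $i\le m$. For $m\le i<n$ define
\[
(e_i,s_{i+1})=\begin{cases}(0,\ s_i+r_i)&\text{if }\|s_i+r_i\|\le Vw_{i+1}^{1/(q-1)},\\ (s_i+r_i,\ 0)&\text{otherwise.}\end{cases}
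\]
Then \eqref{dec} holds, and $\|s_i\|\le Vw_i^{1/(q-1)}\le V$ for all $i\le n$.

The nonzero $e_i$ with $i\ge m$ are sums of errors over disjoint intervals of indices $\ge m$. By \eqref{cotype} and the choice of $m$, we have $\sum_{m\le i<n}\|e_i\|^q\le V^q$. Each such $e_i$ also satisfies $w_i\le w_{i+1}\le(\|e_i\|/V)^{q-1}$. Hence $\sum_{m\le i<n}w_i\|e_i\|\le V$.

By \eqref{int},
\[
\sum_{i<n}\beta_iw_i^p\|s_i\|^p\le V^p\int_0^\infty(1+u)^{-\frac{pq}{2(q-1)}}du=V^p\,\frac{2(q-1)}{2-q(2-p)},
\]
so $\Lambda=B_0V$ satisfies \eqref{Lambda-p}. Consequently
\[
S\le\frac{b+Mm}{\sqrt{1+\tau_n-\tau_m}}+(2+B_0)V\le\frac1{C(k+1)},
\]
and Theorem~\ref{thm-est} shows that $\Phi$ is a rate of $T$-asymptotic regularity. For $n\ge\Psi(k)$ the same argument gives $CS\le\frac1{2k+2}$, and $\|r_n\|\le\frac1{2k+2}$ because $n\ge m_{2k+1}$. Thus $\Psi$ is a rate of asymptotic regularity. \qed

\subsection{Two lemmas for the counterexamples}

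The counterexamples combine two devices. A nonexpansive mapping turns errors of alternating sign into errors of one sign, and a slow cyclic shift accumulates them.

\begin{lemma}\label{lem-rect}
Let $0<t\le\frac1{256}$ and $\vartheta=1-40\rho(t)$. There are vectors $x^\circ,y^\circ\in X$ with $\|x^\circ\|=1$ and $\|y^\circ\|\le3$, a number $g\ge\frac{\rho(t)}{4t}$, and a nonexpansive $R:X\to X$ such that
\[
R(ax^\circ+cy^\circ)=(\vartheta a+g|c|)\,x^\circ\qquad(a,c\in\R).
\]
\end{lemma}
\begin{proof}
We start as in Lindenstrauss' duality between smoothness and convexity \cite{Lin}. Choose unit vectors $x^\circ,y$ with $\|x^\circ+ty\|+\|x^\circ-ty\|\ge2+\rho(t)$, and let $f_\pm$ be norming functionals of $x^\circ\pm ty$. Put $d=2-f_+(x^\circ)-f_-(x^\circ)\ge0$ and $\Delta=f_+(y)-f_-(y)$. Then $t\Delta\ge d+\rho(t)$. By Lemma~\ref{lem-growth},
\[
d\le2t\Delta-d=f_+(x^\circ+2ty)+f_-(x^\circ-2ty)-2\le2\rho(2t)\le40\rho(t).
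\]
So $\frac12\le\vartheta\le f_\pm(x^\circ)\le1$. The functionals $\tilde f_\pm=\vartheta f_\pm/f_\pm(x^\circ)$ have norm at most $1$, and $\|\tilde f_\pm-f_\pm\|\le40\rho(t)$. Hence
\[
g:=\tfrac12(\tilde f_+-\tilde f_-)(y)\ge\frac{\rho(t)}{2t}-40\rho(t)\ge\frac{\rho(t)}{4t}.
\]
Let $y^\circ=y-\frac1{2\vartheta}(\tilde f_++\tilde f_-)(y)\,x^\circ$. Then $\|y^\circ\|\le3$, $\tilde f_\pm(x^\circ)=\vartheta$ and $\tilde f_\pm(y^\circ)=\pm g$. Define $Rv=\max\{\tilde f_+(v),\tilde f_-(v)\}\,x^\circ$.
\end{proof}

In the rest of the paper $\inf\beta_n>0$, and we decrease $\gamma$ so that $\beta_n\ge\gamma$ as well. The letter $c$ denotes positive constants that depend only on $\gamma,A,p,q$ and may change from line to line.

To a real number $N\ge256$ we associate $h=\lceil\sqrt N\rceil$, the number $\omega=e^{2\pi\mathrm i/h}$, the shift $(Ua)(l)=a(l-1)$ of functions on $\Z_h$, and the function $v(l)=\frac12(1+\cos\frac{2\pi l}h)$. Norms of functions on $\Z_h$ are taken with respect to the uniform probability measure.

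\begin{lemma}\label{lem-res}
Let $256\le N\le n/4$ and $1-40/N\le\vartheta\le1$. There is a set $J$ of integers in $(n-2N,n-N]$, of even cardinality at least $N/5$, with the following property. If $\nu_k\ge0$ vanishes outside $J$, and the functions $a_k:\Z_h\to\R$ satisfy
\[
a_0=0,\qquad a_{k+1}=\alpha_ka_k+\beta_kU(\vartheta a_k+\nu_kv),
\]
then $\|a_n-\vartheta Ua_n\|_1\ge cN^{-1/2}\sum_k\nu_k$.
\end{lemma}
\begin{proof}
Write $\hat a=\frac1h\sum_la(l)\omega^l$ and $\mu_k=\alpha_k+\beta_k\vartheta\omega$. Since $\widehat{Ua}=\omega\hat a$ and $\hat v=\frac14$,
\[
\hat a_n=\sum_{k<n}\nu_k\pi_k,\qquad\pi_k=\frac{\beta_k\omega}4\prod_{k<l<n}\mu_l .
\]
We have $|\mu_l|\ge\operatorname{Re}\mu_l\ge(1-\delta_l)\vartheta\cos\frac{2\pi}h\ge(1-\delta_l)(1-60/N)$. Also $1-\delta_l\ge e^{-\delta_l/\gamma}$, because $1-\delta_l\ge\gamma$. Therefore
\begin{equation}\label{prod}
\prod_{k<l<n}|\mu_l|\ge e^{-A/\gamma-240}\qquad(k>n-2N).
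\end{equation}
The interval $(n-2N,n-N]$ contains at least $N-1$ integers. For at least a quarter of them the numbers $\pi_k$ lie in one closed quadrant. Let $J$ consist of these indices, with one removed if their number is odd. Then $|\hat a_n|\ge2^{-1/2}\sum_k\nu_k|\pi_k|\ge c\sum_k\nu_k$. Finally, $\|a_n-\vartheta Ua_n\|_1\ge|1-\vartheta\omega|\,|\hat a_n|$ and $|1-\vartheta\omega|\ge\vartheta\sin\frac{2\pi}h\ge N^{-1/2}$.
\end{proof}

The intervals $(n-2N,n-N]$ lie in $(n/2,n)$. Two of them are disjoint if their values of $n$ differ by a factor of at least $2$, or if $n$ is the same and their values of $N$ differ by such a factor.

\subsection{Proof of (b)$\Rightarrow$(a) in Theorem~\ref{thm-crit}}\label{sec-nec}

Assume that $\limsup\Theta_n>0$. We construct $T$ with $T0=0$, and errors as in (b), for which the iteration started at $x=0$ is not $T$-asymptotically regular.

\medskip\noindent\textbf{Case 1: $X=\ell_r(E)$, $1\le r\le2$.} This includes $L_p$ for $p\le2$, which is isometric to $\ell_p(L_p)$.

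For $i\ge4$ let $\theta_i=4^{-i}$ and $N_i=1/\rho(\theta_i)\ge256$. By convexity and Lemma~\ref{lem-growth}, $4N_i\le N_{i+1}\le80N_i$. For large $n$ let $m=m(n)$ be the largest index with $N_m\le n/4$, and put
\[
\Gamma_n=\Big(\sum_{i=4}^m\frac{\rho(\theta_i)}{\theta_i^2}\Big)^{1/2}.
\]

\noindent\textbf{Claim:} $\limsup\eps_n\Gamma_n>0$.

\noindent\textbf{Proof of claim:} We have
\[
\Theta_n\le\int_0^n\rho(\eps_n/\sqrt u)\,du=2\eps_n^2\int_{\eps_n/\sqrt n}^\infty\frac{\rho(t)}{t^3}\,dt .
\]
In the last integral, the range $t\ge\theta_4$ contributes at most $256$, and $[\theta_{i+1},\theta_i]$ contributes at most $8\rho(\theta_i)/\theta_i^2$. For $t\le\theta_m$ we use $\rho(t)\le t\rho(\theta_m)/\theta_m$ and $n\rho(\theta_m)\le320$. This range contributes at most $\rho(\theta_m)\sqrt n/(\theta_m\eps_n)\le18\Gamma_n/\eps_n$. Hence $\Theta_n\le512\eps_n^2+16(\eps_n\Gamma_n)^2+36\eps_n\Gamma_n$. \hfill$\blacksquare$

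\medskip
Choose an infinite set $\mathcal N$ of large integers, each at least twice the preceding one, on which $\eps_n\Gamma_n$ is bounded away from $0$. To each pair $(n,i)$ with $n\in\mathcal N$ and $4\le i\le m(n)$ we attach a \emph{block} $L_r(\Z_h;X)$, where $h=\lceil\sqrt{N_i}\rceil$. The $\ell_r$-sum of the blocks is isometric to $X$, so we may work in this sum.

In the block $(n,i)$ take $x^\circ,y^\circ,g,\vartheta,R$ from Lemma~\ref{lem-rect} with $t=\theta_i$, and $J$ from Lemma~\ref{lem-res} with $N=N_i$. Let $T$ act on this block by $(Tf)(l)=R(f(l-1))$. Then $T$ is nonexpansive and $T0=0$. For $k\in J$ let
\[
\zeta_k=\pm\frac{\gamma\eps_n}{6(1-\alpha_k)}\,v\,y^\circ
\]
in this block, with signs alternating along $J$. Put $\zeta_k=0$ if $k$ lies in none of the sets $J$, and define $r_k=\zeta_{k+1}-\alpha_k\zeta_k$. Then
\[
\sum_{k<l}r_k=\zeta_l+\sum_{k<l}(1-\alpha_k)\zeta_k .
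\]
The sets $J$ lie in disjoint intervals and have even cardinality. So this vector vanishes unless $\min J\le l\le\max J$ for some block $(n,i)$. In that case its norm is at most $\eps_n\le\eps_l$, because $1-\alpha_k\ge\beta_k\ge\gamma$. Thus $\sum r_k$ converges to $0$, and its remainders are as required in (b).

By induction, the component of $x_k-\zeta_k$ in the block $(n,i)$ is $a_kx^\circ$, where $(a_k)$ is the sequence of Lemma~\ref{lem-res} with $\nu_k=g\gamma\eps_n/(6(1-\alpha_k))$ for $k\in J$. Since $\zeta_n=0$, the component of $x_n-Tx_n$ in this block is $(a_n-\vartheta Ua_n)x^\circ$. Its norm is at least
\[
c\,N_i^{1/2}g\,\eps_n\ge c\,\eps_n\frac{\sqrt{\rho(\theta_i)}}{\theta_i}.
\]
As $r\le2$, we conclude that $\|x_n-Tx_n\|\ge c\,\eps_n\Gamma_n$ for all $n\in\mathcal N$.

\medskip\noindent\textbf{Case 2: $X=L_p$, $2<p<\infty$.} Here $\rho(t)=O(t^2)$, so we can choose $\mathcal N$ as above with $\eps_n\sqrt{\log n}$ bounded away from $0$ on $\mathcal N$.

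Let $\mathcal H$ be the Hilbert sum of copies of $\mathbb C=\R^2$, one for each pair $(n,N)$ with $n\in\mathcal N$ and $N$ a power of $4$ in $[256,n/4]$. Let $T$ multiply each copy by its $\omega$, and put $\mu_k=\alpha_k+\beta_k\omega$. For $k\in(n-2N,n-N]$ let $s_k$ be a vector of norm $\eps_n$ in this copy. Put $s_k=0$ for $k$ outside all these intervals, and $r_k=s_{k+1}-s_k$. These errors are as in (b). The component of $x_n$ in the copy $(n,N)$ is
\[
\sum_{n-2N<k\le n-N}(\mu_k-1)s_k\prod_{k<l<n}\mu_l .
\]
Choose the arguments of the $s_k$ so that all terms are positive. Both $|\mu_k-1|$ and $|1-\omega|$ are at least $\gamma N^{-1/2}$. By \eqref{prod} with $\vartheta=1$, the corresponding component of $x_n-Tx_n$ has norm at least $c\eps_n$. Hence $\|x_n-Tx_n\|\ge c\,\eps_n\sqrt{\log n}$ for $n\in\mathcal N$.

Let $\Omega$ be the product of these planes, with the standard Gaussian measure. Suitably normalized, the linear functions on $\Omega$ give an isometric copy of $\mathcal H$ in $L_p(\Omega)\cong L_p$. The rotations preserve the measure, so $T$ extends to a linear isometry of $L_p(\Omega)$.

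\medskip\noindent\textbf{Case 3: $X=L_\infty$.} The spaces $L_\infty$ and $\ell_1$ have the same modulus of smoothness, so Case~1 gives an example in $\ell_1$. Embed $\ell_1$ linearly and isometrically in $\ell_\infty$, and extend each coordinate of $T$ to a $1$-Lipschitz function on $\ell_\infty$. Then compose with a norm-one projection of $L_\infty$ onto an isometric copy of $\ell_\infty$. The iterates are unchanged. \qed

\subsection{Proof of Proposition~\ref{prop-unc}}

Let $Z=\ell_q$, or let $Z=\ell_1$ and $(p,q)=(1,2)$. In both cases every $q$-summable sequence of nonnegative numbers is the sequence of norms of an unconditionally convergent series in $Z$. In $\ell_q$ one uses the unit vector basis, and in $\ell_1$ this is the Dvoretzky-Rogers theorem \cite{DR}.

For $i\ge5$ put
\[
N_i=4^i,\qquad\vartheta_i=1-1/N_i,\qquad\epsilon_i=N_i^{-1/q}i^{-1/p},\qquad\phi_i(t)=\big(c_0\epsilon_i-|t-\epsilon_i|\big)^+,
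\]
where $c_0=\frac12(1-4^{-1/q})$. The $\phi_i$ are $1$-Lipschitz and vanish at $0$. Since $\epsilon_{i+1}\le4^{-1/q}\epsilon_i$, their supports have disjoint interiors. Hence $\sum_i|\phi_i(t)-\phi_i(t')|\le|t-t'|$.

Let $Y\cong\ell_p$ be the $\ell_p$-sum of the spaces $L_p(\Z_{2^i})$, $i\ge5$. On $Y\oplus_pZ$ define
\[
T\big((a^i)_i,\zeta\big)=\Big(\big(U(\vartheta_ia^i+N_i^{1/p-1}\phi_i(\|\zeta\|)\,v)\big)_i,\ 0\Big),
\]
where $U$ and $v$ in the $i$-th component are those associated to $N_i$. Then $T0=0$. By convexity, $(\vartheta_is+N_i^{1/p-1}t)^p\le s^p+t^p$ for $s,t\ge0$. Together with the estimate for the $\phi_i$, this shows that $T$ is nonexpansive.

For $m\ge2$ let $n_m=4N_{2^{m+1}}$. For $2^m<i\le2^{m+1}$ let $J_i$ be the set given by Lemma~\ref{lem-res} for $n_m$, $N_i$ and $\vartheta_i$. These sets are disjoint, and $\sum_i|J_i|\epsilon_i^q\le\sum_ii^{-q/p}<\infty$. So there is an unconditionally convergent series $\sum\zeta_k$ in $Z$ with $\|\zeta_k\|=\epsilon_i$ for $k\in J_i$, and $\zeta_k=0$ for $k$ outside these sets. Put $r_k=(0,\zeta_{k+1}-\alpha_k\zeta_k)$. Bounded multipliers preserve unconditional convergence, so $\sum r_k$ converges unconditionally.

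Start the iteration at $0$. The $Z$-component of $x_k$ is $\zeta_k$. The $i$-th component follows the recursion of Lemma~\ref{lem-res} with $\nu_k=c_0N_i^{1/p-1}\epsilon_i$ on $J_i$. For $2^m<i\le2^{m+1}$, the $i$-th component of $x_{n_m}-Tx_{n_m}$ therefore has norm at least
\[
c\,N_i^{1/p-1/q-1/2}\,i^{-1/p}\ge c\,i^{-1/p},
\]
since $q(2-p)\ge2p$ means that $\frac1p-\frac1q\ge\frac12$. Thus
\[
\|x_{n_m}-Tx_{n_m}\|^p\ge c\sum_{2^m<i\le2^{m+1}}\frac1i\ge\frac c2\qquad\text{for all }m\ge2 .
\]
This proves the statement for $\ell_p\oplus_p\ell_q$ and for $\ell_1\cong\ell_1\oplus_1\ell_1$. The example in $\ell_1$ passes to $L_1$ through a norm-one projection, and to $L_\infty$ as in Case~3 of Section~\ref{sec-nec}. \qed

\end{document}
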